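# Universality of intrinsic Whittle–Matérn fields in sparse spatial extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models for spatial extremes are currently built from intrinsic Gaussian fields, and it is not known how much this choice matters. We study extremal graphical models on the square lattice with symmetric log-concave edge factors. Our assumptions hold for the Hüsler–Reiss, logistic, negative logistic and symmetric Dirichlet families at all parameter values. We first show that each model converges, as the lattice grows, to a stationary max-stable field with an extremal Markov property. Our main result is a central limit theorem for these fields: the extremes of their spatial averages converge to a Brown–Resnick process that depends on the edge factor through a single constant. For Matérn averaging kernels, the limit is exactly the Whittle–Matérn Brown–Resnick process with $\beta=1$. The same constant gives the exponent of the power-law decay of the extremal correlation before averaging. The proof establishes a scaling limit for gradient Gibbs measures that are neither uniformly convex nor translation invariant.

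## 1. Introduction

Max-stable and Pareto processes describe the spatial structure of heat waves, storms and floods, and Brown–Resnick processes (Kabluchko et al., 2009) are the standard parametric choice. Bolin et al. (2025) made these models usable at many thousands of locations. They take the variogram from the intrinsic Whittle–Matérn field, which solves
$$(-\Delta)^{\beta/2}(\kappa^2-\Delta)^{\alpha/2}(\tau u)=\mathcal W,\tag{1}$$
and approximate the resulting process by extremal graphical models (Engelke and Hitz, 2020) on a mesh. For sea surface temperatures they estimate $\beta$ to be close to one, the value at which the planar variogram grows logarithmically. Their work raises three questions: (1) are there stationary sparse models in the plane outside the Brown–Resnick class; (2) what is lost by assuming Gaussian spectral functions; and (3) is there a structural reason for $\beta=1$?

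Extremal conditional independence does not require Gaussianity. On a tree, arbitrary bivariate models can be joined along the edges, and the spectral function is then a random walk (Engelke and Hitz, 2020; Segers, 2020). A spatial mesh has cycles, so this description fails. We are not aware of any result on the large-scale behavior of extremal graphical models on such graphs outside the Hüsler–Reiss family.

In this paper, we answer the three questions for a class of lattice models that contains the classical symmetric edge families listed above. Each model defines a stationary max-stable field on $\mathbb Z^2$. After spatial averaging, with no tuning of the parameters, it converges to a Brown–Resnick process whose variogram is a smoothed version of that of the de Wijs process (Besag and Mondal, 2005). Matérn kernels give the model (1) with $\beta=1$. This model is thus the common limit of a nonparametric class of sparse models, in the way that Brownian motion is the common limit of random walks.

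Our starting point is that the spectral function of a lattice model is a tilted gradient Gibbs measure. For uniformly convex potentials, Gaussian scaling limits of gradient measures are due to Naddaf and Spencer (1997), Giacomin et al. (2001) and Miller (2011). Finer planar results were obtained by Conlon and Spencer (2014), Belius and Wu (2020) and Wu (2022). Scaling limits are also known for certain Gaussian mixtures (Biskup and Spohn, 2011; Ye, 2019), for potentials with unbounded curvature (Andres and Taylor, 2021), and for a class of non-convex potentials (Buchholz et al., 2026). For degenerate convex potentials, Magazinov and Peled (2022) bound the fluctuations, and Biskup and Rodriguez (2018) prove an invariance principle for the associated random walk in certain cases.

Two features of extremes prevent us from applying these results. First, the classical non-Gaussian edge families have potentials of linear growth, whose curvature vanishes exponentially fast. Second, the tilt that defines the spectral function destroys translation invariance and acts at all spatial scales. We deal with both by approximating the primal and dual variational problems for the variance with local test functions. Local functions can then be carried from the untilted measure to all tilted ones.

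In Section 2, we define the lattice models and construct their stationary limits. Section 3 contains the universality theorems, and Section 4 discusses their scope. The proofs are given in four appendices.

## 2. Sparse extremes on the planar lattice

### 2.1. Background

We work with standard Gumbel margins. Let $V$ be a random field with $\mathbb Ee^{V(x)}=1$, let $V_i$ be independent copies of $V$, and let $\{\xi_i\}$ be an independent Poisson process with intensity $e^{-\xi}\,d\xi$. Then $\eta(x)=\max_i\{\xi_i+V_i(x)\}$ is max-stable with spectral function $V$. If $V(0)=0$, the Pareto process for exceedances at the origin is $E+V$, with $E$ an independent unit exponential variable, and the extremal correlation is $\chi(h)=\mathbb E\min\{1,e^{V(h)}\}$. The field $\eta$ is stationary if
$$\mathbb E\{e^{V(h)}G(V)\}=\mathbb E\,G\{V(\cdot-h)\}\tag{2}$$
for all $h$ and all bounded $G$ that are invariant under the addition of constants.

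The Brown–Resnick process with variogram $\gamma$ has a Gaussian spectral function, and
$$\log\mathbb E\exp\Big\{\sum_jt_jV(s_j)\Big\}=-\frac14\sum_{i,j}t_it_j\gamma(s_i-s_j)\quad\text{whenever }\sum_jt_j=1.\tag{3}$$
The planar Whittle–Matérn Brown–Resnick process of Bolin et al. (2025) corresponds to
$$\gamma(h)=\frac{2}{(2\pi)^2\tau^2}\int_{\mathbb R^2}\frac{1-\cos(k\cdot h)}{|k|^{2\beta}(\kappa^2+|k|^2)^{\alpha}}\,dk.\tag{4}$$

### 2.2. Definition of the lattice models

An exchangeable bivariate exponent measure with a positive density has the form $\lambda(y_1,y_2)\propto\exp\{-(y_1+y_2)/2-U(y_1-y_2)\}$ for an even function $U$, which we call the edge potential. We place the factor $e^{-U}$ on each edge of the periodic lattice $\mathbb T_n=(\mathbb Z/n\mathbb Z)^2$, where $n\ge10$. Write $\nabla_iy(x)=y(x+e_i)-y(x)$ and
$$H(y)=\sum_{x}\sum_{i=1}^2U\{\nabla_iy(x)\},$$
and let $H_B$ be the part of this sum over the edges that meet a set $B$.

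**Definition 2.1.** The lattice model with edge potential $U$ has exponent measure density
$$\lambda_n(y)\propto\exp\Big\{-H(y)-n^{-2}\sum_xy(x)\Big\},\qquad y\in\mathbb R^{\mathbb T_n},\tag{5}$$
normalized so that each set $\{y(x)>0\}$ has mass one.

The linear term gives the required homogeneity, $\lambda_n(y+c\mathbf 1)=e^{-c}\lambda_n(y)$. Since (5) factorizes over edges and vertices, it is an extremal graphical model on the nearest-neighbor graph. The following assumption is in force throughout.

**Assumption 2.2.** The potential $U$ is smooth and even, with $U(0)=0$. There are constants $c_-,c_+>0$ and $\nu\ge0$ such that
$$c_-e^{-\nu|t|}\le U''(t)\le c_+,\qquad 1+\nu<4U'(\infty),\tag{6}$$
where $U'(\infty)=\lim_{t\to\infty}U'(t)\in(0,\infty]$.

Convexity of $U$ means that the model is totally positive in the sense of Röttger et al. (2023). Some condition on $U'(\infty)$ is unavoidable. If $4U'(\infty)<1$, raising a single coordinate shows that (5) cannot be normalized for large $n$.

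**Example 2.3.** Each of the following families satisfies Assumption 2.2 over the whole parameter range shown.

| Family | $U(t)$ | $U'(\infty)$ | $\nu$ |
|---|---|---|---|
| Hüsler–Reiss, $\theta>0$ | $t^2/(2\theta)$ | $\infty$ | $0$ |
| Logistic, $0<\theta<1$ | $(2-\theta)\log\cosh\{t/(2\theta)\}$ | $1/\theta-1/2$ | $1/\theta$ |
| Negative logistic, $\theta>0$ | $(2+1/\theta)\log\cosh(\theta t/2)$ | $\theta+1/2$ | $\theta$ |
| Symmetric Dirichlet, $\theta>0$ | $(2\theta+1)\log\cosh(t/2)$ | $\theta+1/2$ | $1$ |

The first row gives the precision matrix of the intrinsic autoregression. It is the only row in which $U$ is uniformly convex. As the graph has cycles, the edge factors are in general not the bivariate margins of (5).

### 2.3. The stationary limit

Call $b:\mathbb T_n\to\mathbb R$ *admissible* if $\sum_xb(x)=0$ and $\|b\|_1\le2$. On fields $\phi$ modulo constants, define the probability measures
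$$\mu_n^b(d\phi)\propto\exp\{\langle b,\phi\rangle-H(\phi)\}\,d\phi,\qquad\mu_n=\mu_n^0.\tag{7}$$
Every cut of $\mathbb T_n$ has at least four edges, so $|\langle b,\phi\rangle|\le\max\phi-\min\phi\le\|\nabla\phi\|_1/4$. Hence (7) is well defined. The spectral function of (5) that vanishes at the origin is $V_n=\phi-\phi(0)$, where $\phi\sim\mu_n^b$ with $b=\delta_0-n^{-2}$.

**Theorem 2.4.** *As $n\to\infty$, the following hold in the sense of finite-dimensional distributions.*

*(i) $V_n$ converges to a field $V$ on $\mathbb Z^2$ that satisfies (2), and thus defines a stationary max-stable field. For finite $B\not\ni0$, the conditional density of $V$ on $B$, given its values elsewhere, is proportional to $e^{-H_B}$.*

*(ii) $\mu_n$ converges to a law $\mu$ on fields modulo constants, with the same conditional densities. This law is invariant under the symmetries of $\mathbb Z^2$ and ergodic under each coordinate shift.*

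The proof is given in Appendix B. Part (i) is the extremal Markov property on the infinite lattice: the Pareto process on $B$ depends on the remaining sites only through the neighbors of $B$.

## 3. Universality

### 3.1. Effective precision

Let $\mathcal D$ be the space of bounded smooth functions, with bounded derivatives, of finitely many increments of $\phi$. For a function $F$ of the field, write $F^x(\phi)=F\{\phi(x+\cdot)\}$, $\nabla_iF=F^{e_i}-F$ and $\partial_yF=\partial F/\partial\phi(y)$. Put $a_i=U''\{\nabla_i\phi(0)\}$. The *effective precision* $a_*$ is defined by
$$a_*|p|^2=\inf_{F\in\mathcal D}\mathbb E_\mu\Big\{\sum_{i=1}^2a_i(p_i+\nabla_iF)^2+\sum_y(\partial_yF)^2\Big\},\qquad p\in\mathbb R^2.\tag{8}$$
The right-hand side is a quadratic form in $p$, and it is a multiple of $|p|^2$ by lattice symmetry. The choice $F=0$ and the Cauchy–Schwarz inequality give
$$1/\mathbb E_\mu(a_1^{-1})\le a_*\le\mathbb E_\mu(a_1)\le c_+,$$
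and the lower bound is positive by Lemma A.2.

For $\rho$ with zero sum, on $\mathbb T_n$ or $\mathbb Z^2$, let $\|\rho\|_{-1}^2=\langle\rho,(\nabla^*\nabla)^{-1}\rho\rangle$. For $U(t)=a_*t^2/2$, the contrast $\langle\rho,\phi\rangle$ has variance $\|\rho\|_{-1}^2/a_*$ under every tilt. Our key estimate says that this is approximately true for every $U$.

**Theorem 3.1.** *For each $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$ such that*
$$\Big|\operatorname{Var}_{\mu_n^b}\langle\rho,\phi\rangle-a_*^{-1}\|\rho\|_{-1}^2\Big|\le\varepsilon\|\rho\|_{-1}^2+C_\varepsilon\|\rho\|_2^2\tag{9}$$
*for all $n\ge n_\varepsilon$, all admissible $b$, and all $\rho$ with zero sum.*

The proofs of this and the remaining results of the section are given in Appendix D. Because (9) is uniform in $b$, it can be integrated, which gives an approximate version of (3). For a probability vector $q$ on $\mathbb Z^2$ with $\sum_xq(x)\log(2+|x|)<\infty$, put $\mathcal M(q)=\log\mathbb Ee^{\langle q,V\rangle}$.

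**Proposition 3.2.** *Let $q_1,\dots,q_m$ be such vectors, and let $t_1,\dots,t_m\ge0$ sum to one. For each $\varepsilon>0$,*
$$\begin{aligned}&\Big|\mathcal M\Big(\sum_jt_jq_j\Big)-\sum_jt_j\mathcal M(q_j)+\frac1{4a_*}\sum_{i,j}t_it_j\|q_i-q_j\|_{-1}^2\Big|\\&\qquad\le\sum_{i,j}t_it_j\big(\varepsilon\|q_i-q_j\|_{-1}^2+C_\varepsilon\|q_i-q_j\|_2^2\big).\end{aligned}\tag{10}$$

### 3.2. Extremes of spatial averages

Gridded environmental data are often averages of a finer field. Let $K$ be a probability density on $\mathbb R^2$ that has a finite first moment and belongs to $L^r$ for some $r>1$. The weights for averaging at scale $L$ around the point $Ls$ are
$$q_{L,s}(x)=\int_{x+[0,1)^2}L^{-2}K(v/L-s)\,dv,\qquad x\in\mathbb Z^2.$$
Let $\eta_L$ be the max-stable process on $\mathbb R^2$ with spectral function
$$s\mapsto\langle q_{L,s},V\rangle-\mathcal M(q_{L,s}).$$
It describes the extremes obtained by averaging first and taking maxima afterwards; see Engelke et al. (2019) for this operation. The centering only restores standard margins.

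**Theorem 3.3.** *As $L\to\infty$, $\eta_L$ converges in finite-dimensional distributions to the Brown–Resnick process with variogram*
$$\gamma_K(h)=\frac{2}{(2\pi)^2a_*}\int_{\mathbb R^2}\{1-\cos(k\cdot h)\}\frac{|\widehat K(k)|^2}{|k|^2}\,dk.\tag{11}$$
*The associated Pareto processes, for exceedances at any fixed location, also converge.*

*In particular, let $\alpha,\kappa>0$ and $\widehat K(k)=(1+|k|^2/\kappa^2)^{-\alpha/2}$. Then the limit is the Whittle–Matérn Brown–Resnick process with parameters $\alpha$, $\kappa$, $\beta=1$ and $\tau^2=a_*\kappa^{-2\alpha}$.*

The four parameters of (1) thus have different origins. The averaging determines $\alpha$ and $\kappa$, the edge potential enters only through $\tau$, and $\beta=1$ is common to the whole class.

### 3.3. Extremal correlation

The effective precision also governs the dependence between individual sites.

**Theorem 3.4.** *The extremal correlation of the field in Theorem 2.4 satisfies*
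$$\lim_{|h|\to\infty}\frac{\log\chi(h)}{\log|h|}=-\frac1{8\pi a_*}.$$

This is also the exponent of the limit in Theorem 3.3, since $\gamma_K(h)\sim(\pi a_*)^{-1}\log|h|$. Every model in the class therefore has vanishing extremal correlation at long range, which is the first of the properties requested by Bolin et al. (2025). The decay is always polynomial, whereas the families of Example 2.3 give exponential decay on a chain.

## 4. Discussion

**Summary.** We constructed stationary sparse models for planar extremes from non-Gaussian edge factors and identified their large-scale limit. This gives a justification of Brown–Resnick processes that starts from conditional independence and involves no underlying Gaussian field. It also offers a possible explanation for estimates of $\beta$ near one in spatially averaged data.

**Limitations.** The results concern the square lattice under Assumption 2.2. They do not cover asymmetric or non-convex potentials, irregular meshes, or exponent measures with mass on lower-dimensional faces. Theorem 2.4 identifies the limit of the periodic models, but does not classify all stationary fields with the same conditional densities. Averages are taken on the Gumbel scale, and we obtain no rate of convergence.

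**Avenues for inference.** Two edge families with the same $a_*$ have the same aggregated extremes in the limit. For coarse data it is therefore natural to fit (4) with $\beta=1$, and to reserve the choice of edge family for data at the resolution of the lattice. A rate in (9) would quantify how much averaging is needed.

## Appendix A. Moment bounds

We write $\mathbb E^b$ and $\operatorname{Var}^b$ for moments under $\mu_n^b$. Constants never depend on $n$ or on the admissible tilt $b$. Let $B_r=[-r,r]^2\cap\mathbb Z^2$. A sum of edge quantities over $B_r$ runs over the edges with both ends in $B_r$. The Hessian of $H$ is $\nabla^*a\nabla$, which lies between $0$ and $8c_+I$.

We use the variational form of the representation of Helffer and Sjöstrand (1994). For a Lipschitz function $F$ of the increments,
$$\operatorname{Var}^bF=\sup_u\big\{2\mathbb E^b\langle\partial F,u\rangle-\mathcal B(u)\big\},\tag{A.1}$$
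where
$$\mathcal B(u)=\mathbb E^b\Big[\sum_{x,i}a_i^x\{\nabla_iu(x)\}^2+\sum_{x,y}\{\partial_yu(x)\}^2\Big].$$
The supremum is over families $u=\{u(x)\}_{x\in\mathbb T_n}$ of bounded smooth functions of the increments with bounded derivatives.

To recall why (A.1) holds, let $\operatorname{div}u$ be the adjoint of $\partial$ in $L^2(\mu_n^b)$ applied to $u$. Integration by parts gives $\mathbb E^b\langle\partial F,u\rangle=\operatorname{Cov}^b(F,\operatorname{div}u)$ and $\mathbb E^b(\operatorname{div}u)^2\le\mathcal B(u)$. Equality holds for $u=\partial g$ with $g\in C_c^\infty$, and the corresponding functions $\operatorname{div}u$ are dense among centered functions (Cordero-Erausquin et al., 2004).

Dropping the second sum in $\mathcal B$ gives the inequality of Brascamp and Lieb (1976):
$$\operatorname{Var}^bF\le\mathbb E^b\sum_{x,i}g_i(x)^2/a_i^x\qquad\text{if }\partial F=\nabla^*g.\tag{A.2}$$
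We also use Prékopa's theorem, that marginals of log-concave functions are log-concave.

**Lemma A.1.** *Let $T=\phi(x')-\phi(x)$ with $x\ne x'$. The conditional laws of $\mu_n^b$ given $T=t$ and given $T=t'$ can be coupled so that $|\langle b',\phi'-\phi\rangle|\le|t'-t|$ for every admissible $b'$.*

*Proof.* Let $t<t'$. Fix the values at $(x,x')$ to be $(0,t)$ and $(0,t')$, respectively. At the other sites $z$, run the Langevin dynamics
$$d\phi(z)=\{b(z)-\partial_zH(\phi)\}\,ds+\sqrt2\,dW_s(z)\tag{A.3}$$
with the same noise and initial values. The difference $w=\phi'-\phi$ solves $\dot w=-\nabla^*(\hat a\nabla w)$ at these sites, where on each edge
$$\hat a=\int_0^1U''\{(1-v)\nabla\phi+v\nabla\phi'\}\,dv>0.\tag{A.4}$$
By the maximum principle, $0\le w\le t'-t$ at all times. Each diffusion converges in law to its equilibrium, so any weak limit of the joint laws is the required coupling. ∎

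**Lemma A.2.** *There is $\delta\in(0,1]$ such that, for all sites $x,x'$ and $i=1,2$,*
$$\mathbb E^be^{(1+\delta)\nu|\nabla_i\phi(x)|}\le C,\qquad\mathbb E^b|\phi(x)-\phi(x')|^4\le C\log^4(2+|x-x'|).$$
*In particular, $\mathbb E^b(a_i^x)^{-1-\delta}\le C$.*

*Proof.* First let $b=0$ and $T=\nabla_1\phi(0)$. Pin $\phi(0)=0$, and let $p$ be the density of the other values in $B_2$. It is the product of $\exp\{-\sum_{B_2}U(\nabla\phi)\}$ and a function that is even and, by Prékopa's theorem, log-concave. That function is largest at zero, so
$$p\le p(0)\exp\Big\{-\sum_{B_2}U(\nabla\phi)\Big\}.$$
Given the field outside $B_2$, these values have a conditional density whose negative logarithm has Hessian at most $8c_+I$. Such a density is bounded by a constant, and hence $p(0)\le C$. There are four edge-disjoint paths from $0$ to $e_1$ in $B_2$, so $|T|\le\frac14\sum_{B_2}|\nabla\phi|$. It follows that $\mathbb E^0e^{v|T|}\le C_v$ for all $v<4U'(\infty)$. By symmetry, this holds for the increment $T$ along any edge.

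By Lemma A.1, the function $t\mapsto\log\mathbb E^0(e^{\langle b,\phi\rangle}\mid T=t)$ is 1-Lipschitz. Therefore
$$\mathbb E^be^{v|T|}\le\mathbb E^0e^{(v+1)|T|}\big/\mathbb E^0e^{-|T|},$$
and the first bound follows from (6).

Now let $T=\phi(x')-\phi(x)$ for arbitrary sites. Taking $g$ in (A.2) to be the unit electrical flow between them gives $\operatorname{Var}^bT\le C\log(2+|x-x'|)$. For $0\le v\le1$, Lemma A.1 shows that $\mathbb E^{vb}(\langle b,\phi\rangle\mid T)$ is 1-Lipschitz in $T$. Thus
$$\Big|\frac d{dv}\mathbb E^{vb}T\Big|=|\operatorname{Cov}^{vb}(T,\langle b,\phi\rangle)|\le\operatorname{Var}^{vb}T.$$
As $\mathbb E^0T=0$, we get $|\mathbb E^bT|\le C\log(2+|x-x'|)$. Finally, $T$ has a log-concave law, so $\mathbb E^bT^4\le C(\mathbb E^bT^2)^2$. ∎

## Appendix B. Coupling and the stationary limit

The following coupling is a local version of that of Funaki and Spohn (1997).

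**Lemma B.1.** *Let $n,n'>4R$, and let $b,b'$ be admissible. There is a coupling of $\phi\sim\mu_n^b$ and $\phi'\sim\mu_{n'}^{b'}$ with the following property. Put $w=\phi'-\phi$, $D(r)=\sum_{B_r}\hat a|\nabla w|^2$ with $\hat a$ as in (A.4), and $e(r)=\mathbb ED(r)$. Then, for $2\le r\le R/3$,*
$$e(r)\le\frac C{r^2}\,\mathbb E\min_c\sum_{B_{3r}}(w-c)^2+C\log r\sum_{B_R}|b-b'|.\tag{B.1}$$
*Moreover,*
$$e(r)\le C\log^2r,\qquad\mathbb E\sum_{B_r}|\nabla w|\le Cr\,e(r)^{1/2}.\tag{B.2}$$

*Proof.* Pin each field at a site outside $B_R$, freeze both fields outside $B_R$, and run (A.3) inside with a common noise. This preserves both marginal laws. The drift is Lipschitz, so a weak limit of the time averages of the joint law is a stationary coupling. In $B_R$ we have $\dot w=-\nabla^*(\hat a\nabla w)+b'-b$.

Choose $0\le\psi\le1$ equal to one on $B_r$ and zero outside $B_{2r}$, with $|\nabla_i\psi|\le1/r$. Let $v$ be $w$ minus its $\psi^2$-weighted mean. The time derivative of $\sum\psi^2v^2$ is $2\sum\psi^2v\dot w$, and its expectation vanishes by stationarity. On an edge $\{x,x'\}$,
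$$\nabla v\,\nabla(\psi^2v)=\{\nabla(\psi v)\}^2-v(x)v(x')(\nabla\psi)^2.$$
Since $\hat a\le c_+$, we obtain
$$e(r)\le Cr^{-2}\,\mathbb E\sum_{B_{3r}}v^2+\sum_{B_{2r}}|b-b'|\,\mathbb E|v|.$$
The weights in the mean are $O(r^{-2})$, so $\sum_{B_{3r}}v^2\le C\min_c\sum_{B_{3r}}(w-c)^2$. Lemma A.2 now gives (B.1) and the first part of (B.2). The second part follows from the Cauchy–Schwarz inequality, Lemma A.2 and
$$\hat a^{-1}\le c_-^{-1}\big(e^{\nu|\nabla\phi|}+e^{\nu|\nabla\phi'|}\big).\tag{B.3}$$
This completes the proof. ∎

*Proof of Theorem 2.4.* We first show that, for some constant $A$,
$$\Pr\Big(\sum_{B_\ell}\hat a^{-1}>A\ell^2\Big)\le C\ell^{-\delta/2}.\tag{B.4}$$
Split each exponential in (B.3) into its minimum with $\ell^{1/2}$ and a remainder. The average of the first parts over $B_\ell$ has bounded mean and, by (A.2), variance $O(\ell^{-1})$. The average of the remainders has mean $O(\ell^{-\delta/2})$ by Lemma A.2. The inequalities of Chebyshev and Markov give (B.4).

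Take either $b=b'=0$, or $b=\delta_0-n^{-2}$ and $b'=\delta_0-n'^{-2}$. For fixed $R$, the last term of (B.1) is $o(1)$ as $n,n'\to\infty$. We use a variant of the hole-filling argument of Widman (1971). The planar Sobolev–Poincaré inequality gives
$$\min_c\sum_{B_{3r}}(w-c)^2\le C\Big(\sum_{B_{3r}}|\nabla w|\Big)^2.$$
Let $r=M\ell$ for an integer $M$. Outside the events in (B.4) for the radii $\ell$ and $3r$,
$$\Big(\sum_{B_{3r}}|\nabla w|\Big)^2\le2A\ell^2D(\ell)+18Ar^2\{D(3r)-D(\ell)\}.$$
By the fourth moment bound, those two events contribute at most $C\ell^{-\delta/4}\log^2r$ to (B.1). Hence
$$e(\ell)\le e(r)\le C_1M^{-2}e(\ell)+C_1\{e(3M\ell)-e(\ell)\}+C_M\ell^{-\delta/5}+o(1),$$
where $C_1$ does not depend on $M$. Fix $M$ with $C_1M^{-2}\le1/2$. Then
$$e(\ell)\le\vartheta\,e(3M\ell)+C\ell^{-\delta/5}+o(1),\qquad\vartheta=\frac{C_1}{C_1+1/2}<1.$$
Iterating $k$ times, with $R=3(3M)^k\ell$, and using (B.2), we find
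$$e(\ell)\le C\vartheta^k(k+\log\ell)^2+C\ell^{-\delta/5}+o(1).$$
This can be made arbitrarily small by choosing first $\ell$, then $k$, and then $n,n'$ large. For fixed $\ell_0\le\ell$ we have $e(\ell_0)\le e(\ell)$. By (B.2), the laws of the increments in $B_{\ell_0}$ therefore form a Cauchy sequence in the Wasserstein distance. This proves both convergence statements.

The conditional densities pass to the limit because they depend continuously on finitely many boundary values and the linear term $n^{-2}\sum_B\phi$ vanishes. Tilting the law of $V_n$ by $e^{V_n(h)}$ gives $\mu_n^b$ with $b=\delta_h-n^{-2}$, so $V_n$ satisfies (2). Under these tilted laws $V_n(h)$ is tight, which means that $e^{V_n(h)}$ is uniformly integrable. Thus $V$ satisfies (2).

The symmetries of $\mu$ are inherited from $\mu_n$. For $G\in\mathcal D$, (A.2) shows that $\ell^{-1}\sum_{k=1}^\ell G^{ke_i}$ has variance $O(\ell^{-1})$ under $\mu_n$ for large $n$, and hence under $\mu$. As $\mathcal D$ is dense in $L^2(\mu)$, ergodicity follows. ∎

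The next lemma says that, on average over space, all the tilted measures look locally like $\mu$.

**Lemma B.2.** *Let $G$ be a continuous function of finitely many increments with $|G|\le C(1+a_1^{-1}+a_2^{-1})$, and let $\varepsilon>0$. For all large $n$, all admissible $b$ and all $f,g:\mathbb T_n\to\mathbb R$,*
$$\Big|\sum_xf(x)g(x)(\mathbb E^bG^x-\mathbb E_\mu G)\Big|\le\varepsilon(\|f\|_2^2+\|g\|_2^2)+C_{G,\varepsilon}(\|\nabla f\|_2^2+\|\nabla g\|_2^2).$$

*Proof.* The numbers $d(x)=\mathbb E^bG^x-\mathbb E_\mu G$ are uniformly bounded. We claim that, for some $r$ and all large $n$, their average over every translate of $B_r$ is at most $\varepsilon$ in absolute value.

Lemma A.2 gives tightness and uniform integrability, so it suffices to treat bounded Lipschitz $G$. Translates of admissible tilts are admissible, so it suffices to treat $B_r$ itself. By (B.2) with $n'=n$ and $b'=0$, the average of $\mathbb E^bG^x$ over $B_r$ is within $C_Gr^{-1}\log r$ of $\mathbb E^0G$. Since $\mathbb E^0G\to\mathbb E_\mu G$, the claim follows.

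Now replace $fg$ by its moving average over $B_r$. The resulting sum is at most $\varepsilon\|fg\|_1$ in absolute value, and the error is at most
$$Cr\|\nabla(fg)\|_1\le Cr(\|f\|_2\|\nabla g\|_2+\|g\|_2\|\nabla f\|_2).$$
Young's inequality completes the proof. ∎

## Appendix C. Local approximation of the dual problem

By definition, the problem (8) has local approximate minimizers. We show that its dual has them too. All expectations in this appendix are under $\mu$.

A *form* is a pair $\omega=(\Xi,\Sigma)$ of random variables with values in $\mathbb R^2$ and $\ell^2(\mathbb Z^2)$. A *flux* is a pair $J=(j,N)$ of the same type. We require the norms
$$\|\omega\|^2=\mathbb E\Big(\sum_ia_i\Xi_i^2+\sum_y\Sigma_y^2\Big),\qquad\|J\|_*^2=\mathbb E\Big(\sum_ij_i^2/a_i+\sum_yN_y^2\Big)$$
to be finite. These Hilbert spaces are dual under the pairing $\mathbb E(j\cdot\Xi+N\cdot\Sigma)$. Since $\mathbb Ea_i^{-1}<\infty$, each $\Xi_i$ is integrable. With $dF=(\nabla F,\partial F)$, equation (8) reads $a_*|p|^2=\inf_{F\in\mathcal D}\|(p,0)+dF\|^2$.

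Let $\partial_y^*g=-\partial_yg+g\,\partial_yH$. A *null flux* is a finite linear combination of fluxes of the following two types, where $g\in\mathcal D$ and unlisted components are zero:

- (I) $j_1=g^{-e_2}-g$ and $j_2=g-g^{-e_1}$.
- (II) For fixed $i$ and $y$: $j_i=\partial_y^*g$, $N_y=g$ and $N_{y-e_i}=-g^{-e_i}$. Here $g$ is required to vanish whenever one of the four increments at $y$ is sufficiently large.

Null fluxes are bounded, continuous and local. A form is *closed* if its pairing with every null flux is zero. This means that
$$\nabla_2\Xi_1=\nabla_1\Xi_2,\qquad\partial_y\Xi_i=\Sigma_{y-e_i}^{e_i}-\Sigma_y,\tag{C.1}$$
where the second identity holds weakly. The conditional density of $\phi(y)$ is smooth and positive. Weak differentiability therefore amounts to absolute continuity in $\phi(y)$ for almost all values of the other variables, and the chain rule applies.

The next lemma is analogous to the decomposition of closed forms in Varadhan (1993), from which we borrow localization by conditional expectation. Its first step uses the sublinear growth of cocycles, familiar from random conductance models (Biskup, 2011).

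**Lemma C.1.** *Every closed form $\omega=(\Xi,\Sigma)$ with $\mathbb E\Xi=0$ lies in the closure of $\{dF:F\in\mathcal D\}$.*

*Proof.* **Step 1: approximation by a bounded function.** By (C.1), we can define $\Psi$ on $\mathbb Z^2$ through $\Psi(0)=0$ and $\Psi(x+e_i)-\Psi(x)=\Xi_i^x$. Then
$$\Psi(x)^z=\Psi(x+z)-\Psi(z),\qquad\partial_y\Psi(x)=\Sigma_{y-x}^x-\Sigma_y.$$
The $L^1$ ergodic theorem along each axis, together with the first identity, gives $\mathbb E|\Psi(x)|=o(|x|)$.

Let $T$ be smooth and bounded, with $0\le T'\le1$ and $T(t)=t$ on $[-1,1]$. Fix $\varepsilon>0$, put $T_R(t)=\varepsilon R\,T\{t/(\varepsilon R)\}$, and define
$$F=-|B_R|^{-1}\sum_{x\in B_R}T_R\{\Psi(x)\}.$$
Shifting $B_R$ by $e_i$ changes a fraction $O(R^{-1})$ of its sites. Hence
$$\nabla_iF=\Xi_i\,|B_R|^{-1}\sum_{x\in B_R}\int_0^1T_R'\{\Psi(x)-v\Xi_i\}\,dv+O(\varepsilon),$$
with a deterministic bound on the error. The factor multiplying $\Xi_i$ lies in $[0,1]$ and tends to one in probability as $R\to\infty$. By dominated convergence, $\limsup_R\mathbb Ea_i(\nabla_iF-\Xi_i)^2\le C\varepsilon^2$.

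The chain rule gives
$$\partial_yF=|B_R|^{-1}\sum_{x\in B_R}T_R'\{\Psi(x)\}\,(\Sigma_y-\Sigma_{y-x}^x).$$
The part containing $\Sigma_y$ tends to $\Sigma$ in $L^2(\mu;\ell^2)$, again by dominated convergence. With the weights $T_R'$ held fixed, the other part is a linear contraction applied to $\Sigma$. If $\Sigma$ is replaced by a vector with only $k$ nonzero components, then for each $y$ at most $k$ terms remain, and the squared norm is $O(k/|B_R|)$. Such vectors are dense, so this part tends to zero. For large $R$ we thus have a bounded, weakly differentiable $F$ with $\|dF-\omega\|\le C\varepsilon$.

**Step 2: localization.** Let $\mathcal G_m$ be generated by the increments in $B_m$. Let $p_m$ be their density, viewed as a function on $\mathbb R^{B_m}$ that is invariant under the addition of constants. It is positive by Theorem 2.4, and log-concave because weak limits preserve log-concavity.

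The function $p_{m+1}$ is $e^{-H_{B_m}}$ times a function of the values outside $B_m$, and $p_m$ is its integral over those values. We may differentiate under this integral, since $U''$ is bounded and log-concave laws have exponential tails. With derivatives taken in the variables of $B_m$, the Hessian of $-\log p_m$ is
$$\mathbb E(\partial^2H\mid\mathcal G_m)-\operatorname{Cov}(\partial H\mid\mathcal G_m).$$
This matrix is positive semidefinite, so
$$\operatorname{Cov}(\partial H\mid\mathcal G_m)\le8c_+I.\tag{C.2}$$

Put $F_m=\mathbb E(F\mid\mathcal G_m)$. For $y\in B_m$, the function $\partial_yH$ is $\mathcal G_{m+1}$-measurable, so $\partial_yF_{m+1}=\mathbb E(\partial_yF\mid\mathcal G_{m+1})$ weakly. Integrating out $B_{m+1}\setminus B_m$ gives
$$\partial_yF_m=\mathbb E(\partial_yF\mid\mathcal G_m)-\operatorname{Cov}(F,\partial_yH\mid\mathcal G_m),\qquad y\in B_m.$$
By (C.2), the sum over $y$ of the squared covariances is at most $8c_+\operatorname{Var}(F\mid\mathcal G_m)$, whose expectation tends to zero. Martingale convergence then shows that $F_m\to F$ and $\partial F_m\to\partial F$ in $L^2$. Since $a_i\le c_+$, it follows that $dF_m\to dF$.

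Finally, $F_m$ belongs to the finite-dimensional Sobolev space with the positive continuous weight $p_m$. Cutting off and mollifying approximates it in that space by elements of $\mathcal D$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

**Lemma C.2.** *For each $\varepsilon>0$ there are $F_1,F_2\in\mathcal D$ and null fluxes $J_1,J_2$ such that, for all $p\in\mathbb R^2$,*
$$\Big\|(p,0)+\sum_kp_k\,dF_k\Big\|^2\le(a_*+\varepsilon)|p|^2,\qquad\Big\|(p,0)+\sum_kp_kJ_k\Big\|_*^2\le(a_*^{-1}+\varepsilon)|p|^2.$$

*Proof.* Let $\omega=(\Xi,\Sigma)$ be closed. The constant form $(\mathbb E\Xi,0)$ is closed as well, so Lemma C.1 and (8) give $\|\omega\|^2\ge a_*|\mathbb E\Xi|^2$. By Hilbert space duality,
$$\inf_{J\text{ null}}\|(p,0)+J\|_*=\sup\{p\cdot\mathbb E\Xi:\omega\text{ closed},\ \|\omega\|\le1\}\le a_*^{-1/2}|p|.$$
In this problem and in (8), the minimizer over the closure of the relevant subspace is given by an orthogonal projection, so it is linear in $p$. It therefore suffices to approximate the minimizers for $p=e_1$ and $p=e_2$. ∎

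## Appendix D. Proofs for Section 3

*Proof of Theorem 3.1.* Let $\psi=(\nabla^*\nabla)^{-1}\rho$ and $f=(f_1,f_2)=\nabla\psi$. Then
$$\nabla^*f=\rho,\qquad\|f\|_2=\|\rho\|_{-1},\qquad\|\nabla f\|_2=\|\rho\|_2.$$
Fix $\varepsilon\in(0,1)$, and take $F_k$ and $J_k$ from Lemma C.2. Being local, they are defined on $\mathbb T_n$ for large $n$. Below, $C$ does not depend on $\varepsilon$.

**Lower bound.** Put $u(x)=\psi(x)+\sum_kf_k(x)F_k^x$. Then
$$\mathbb E^b\langle\rho,u\rangle\ge\|f\|_2^2-C_\varepsilon\|\rho\|_2\|f\|_2.$$
Further, $\partial_{x+y}u(x)=\sum_kf_k(x)(\partial_yF_k)^x$ and
$$\nabla_iu(x)=\sum_kf_k(x)(\delta_{ik}+\nabla_iF_k)^x+\sum_k\nabla_if_k(x)F_k^{x+e_i}.$$
The last sum is at most $C_\varepsilon|\nabla f(x)|$ in absolute value. Lemmas B.2 and C.2 therefore give
$$\mathcal B(u)\le(a_*+C\varepsilon)\|f\|_2^2+C_\varepsilon\|\rho\|_2^2.$$
Using $u/a_*$ in (A.1) yields
$$\operatorname{Var}^b\langle\rho,\phi\rangle\ge(a_*^{-1}-C\varepsilon)\|f\|_2^2-C_\varepsilon\|\rho\|_2^2.$$

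**Upper bound.** Now let $u$ be arbitrary. For a local flux $J=(j,N)$ and $v:\mathbb T_n\to\mathbb R$, define
$$\mathcal I(J,v)=\sum_xv(x)\,\mathbb E^b\Big\{\sum_ij_i^x\nabla_iu(x)+\sum_yN_y^x\,\partial_{x+y}u(x)\Big\}.$$
For a flux of type (I), summation by parts gives
$$\mathcal I(J,v)=\sum_x\mathbb E^b\big[g^x\{\nabla_2v(x)\nabla_1u(x+e_2)-\nabla_1v(x)\nabla_2u(x+e_1)\}\big].$$
For type (II), we use that the adjoint of $\partial_z$ under $\mu_n^b$ is $\partial_z^*-b(z)$. This gives
$$\mathcal I(J,v)=\sum_x\mathbb E^b\big[g^x\{v(x)b(x+y)\nabla_iu(x)-\nabla_iv(x)\,\partial_{x+y}u(x+e_i)\}\big].$$
Here $g$ is bounded and $\|b\|_2\le2$. Moreover, $\sum_{x,i}\{\mathbb E^b|\nabla_iu(x)|\}^2\le C\mathcal B(u)$, because $\mathbb E^b(a_i^x)^{-1}\le C$. Hence, for every null flux,
$$|\mathcal I(J,v)|\le C_J(\|\nabla v\|_2+\|v\|_\infty)\,\mathcal B(u)^{1/2}.$$
Comparing $v$ with its average over a box of radius $r$ gives $\|v\|_\infty\le r^{-1}\|v\|_2+2r\|\nabla v\|_2$. Choosing $r$ large in terms of $\varepsilon$, we obtain
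$$\sum_k|\mathcal I(J_k,f_k)|\le(\varepsilon\|f\|_2+C_\varepsilon\|\rho\|_2)\,\mathcal B(u)^{1/2}.\tag{D.1}$$

Let $\widetilde J_k=(e_k,0)+J_k$, with components $(j_{k,i},N_{k,y})$, and put
$$G_{kl}=\sum_ij_{k,i}\,j_{l,i}/a_i+\sum_yN_{k,y}N_{l,y}.$$
These functions satisfy the hypothesis of Lemma B.2. By the Cauchy–Schwarz inequality and Lemmas B.2 and C.2,
$$\begin{aligned}\Big|\sum_k\mathcal I(\widetilde J_k,f_k)\Big|^2&\le\mathcal B(u)\sum_{x,k,l}f_k(x)f_l(x)\,\mathbb E^bG_{kl}^x\\&\le\mathcal B(u)\big\{(a_*^{-1}+C\varepsilon)\|f\|_2^2+C_\varepsilon\|\rho\|_2^2\big\}.\end{aligned}\tag{D.2}$$
Since $\mathbb E^b\langle\rho,u\rangle=\sum_k\{\mathcal I(\widetilde J_k,f_k)-\mathcal I(J_k,f_k)\}$, inserting (D.1) and (D.2) into (A.1) gives
$$\operatorname{Var}^b\langle\rho,\phi\rangle\le(a_*^{-1}+C\varepsilon)\|f\|_2^2+C_\varepsilon\|\rho\|_2^2.$$
Renaming $\varepsilon$ proves (9). ∎

*Proof of Proposition 3.2.* Suppose first that the $q_j$ have finite support, and put $\mathcal M_n(q)=\log\mathbb Ee^{\langle q,V_n\rangle}$. For a probability vector $q$, tilting the law of $V_n$ by $e^{\langle q,V_n\rangle}$ gives $\mu_n^b$ with the admissible tilt $b=q-n^{-2}$. Expand each $\mathcal M_n(q_j)$ around $\bar q=\sum_jt_jq_j$. The linear terms cancel, leaving
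$$\sum_jt_j\mathcal M_n(q_j)-\mathcal M_n(\bar q)=\sum_jt_j\int_0^1(1-v)\operatorname{Var}^{b_j(v)}\langle q_j-\bar q,\phi\rangle\,dv,$$
where $b_j(v)=(1-v)\bar q+vq_j-n^{-2}$. Any Hilbert norm satisfies $\sum_jt_j\|q_j-\bar q\|^2=\frac12\sum_{i,j}t_it_j\|q_i-q_j\|^2$. Theorem 3.1 therefore gives (10) on $\mathbb T_n$.

By Jensen's inequality, $e^{\langle q,V_n\rangle}\le\sum_xq(x)e^{V_n(x)}$. The uniform integrability shown in Appendix B thus gives $\mathcal M_n(q)\to\mathcal M(q)$. The squared torus norms are Riemann sums that converge to
$$\|\rho\|_{-1}^2=\frac1{(2\pi)^2}\int_{[-\pi,\pi]^2}\frac{|\widehat\rho(k)|^2\,dk}{4-2\cos k_1-2\cos k_2}=-\frac12\sum_{x,y}\rho(x)\rho(y)\Gamma(x-y).\tag{D.3}$$
Here $\Gamma(h)=\|\delta_h-\delta_0\|_{-1}^2\sim\pi^{-1}\log|h|$ is the effective resistance of $\mathbb Z^2$. This proves (10) for finite supports.

In general, truncate and renormalize each $q_j$. The norms converge by (D.3) and the logarithmic moment condition. Lemma A.2 gives $\mathbb E|V(x)|\le C\log(2+|x|)$, so the series $\langle q_j,V\rangle$ converge absolutely almost surely. The values of $\mathcal M$ then converge by dominated convergence, with the bound $2\sum_{j,x}q_j(x)e^{V(x)}$. ∎

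*Proof of Theorem 3.3.* Fix $s_1,\dots,s_m$, and let $q_j=q_{L,s_j}$. We may assume that $1<r<2$, and we let $r'$ be the conjugate exponent. By Jensen's inequality,
$$\|q_j\|_2\le\|q_j\|_r\le L^{-2/r'}\|K\|_r\to0.$$

We next show that
$$a_*^{-1}\|q_i-q_j\|_{-1}^2\to\gamma_K(s_i-s_j).\tag{D.4}$$
The vector $q_j$ is the law of $\lfloor L(s_j+X)\rfloor$, where $X$ has density $K$. Hence $\widehat q_j(k/L)\to e^{-\mathrm ik\cdot s_j}\widehat K(k)$ and $|\widehat q_i(k/L)-\widehat q_j(k/L)|\le C|k|$. After substituting $k/L$ for $k$ in (D.3), dominated convergence applies on $\{|k|\le M\}$. By the Hausdorff–Young inequality, $\widehat q_j(\cdot/L)$ is bounded in $L^{r'}([-\pi L,\pi L]^2)$. Hölder's inequality then bounds the contribution of $\{|k|>M\}$ by $CM^{-4/r'}$, uniformly in $L$. This proves (D.4).

Let $Z_j=\langle q_j,V\rangle-\mathcal M(q_j)$, and let $Z^\infty$ be a Brown–Resnick spectral vector at $s_1,\dots,s_m$ with variogram $\gamma_K$. By (3), (10) and (D.4),
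$$\mathbb Ee^{t\cdot Z}\to\mathbb Ee^{t\cdot Z^\infty}\quad\text{for every probability vector }t.$$
Let $\bar Z=m^{-1}\sum_jZ_j$, and tilt the law of $Z$ by $e^{\bar Z}$. Under the tilted law, the moment generating function of $(Z_j-\bar Z)_j$ converges in a neighborhood of zero. This vector therefore converges in distribution to its counterpart for $Z^\infty$. The tilted means of $e^{Z_j-\bar Z}$ equal $1/\mathbb Ee^{\bar Z}$ and converge to those of the limit, so these variables are uniformly integrable.

It follows that $\mathbb Eg(Z)\to\mathbb Eg(Z^\infty)$ for every continuous $g$ with $g(z+c\mathbf 1)=e^cg(z)$ and $|g(z)|\le C\sum_je^{z_j}$. For $g(z)=\max_je^{z_j-y_j}$, we have
$$\mathbb Eg(Z)=-\log\Pr\{\eta_L(s_j)\le y_j,\ j=1,\dots,m\},$$
which gives the convergence of $\eta_L$. The choice $g(z)=e^{z_1}G(z-z_1\mathbf 1)$, with $G$ bounded and continuous, gives the convergence of the Pareto processes.

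Finally, $(1+|k|^2/\kappa^2)^{-\alpha/2}$ is the Fourier transform of a gamma scale mixture of Gaussian densities. This mixture has a finite first moment and lies in $L^r$ whenever $1-1/r<\alpha/2$. For this kernel, (11) equals (4) with $\beta=1$ and $\tau^2=a_*\kappa^{-2\alpha}$. ∎

*Proof of Theorem 3.4.* Apply (10) to $\delta_0$ and $\delta_h$, for which $\mathcal M$ vanishes and $\|\delta_h-\delta_0\|_2^2=2$. As $|h|\to\infty$,
$$\log\mathbb Ee^{tV(h)}=-\frac{t(1-t)}{2a_*}\Gamma(h)+o\{\Gamma(h)\},\qquad0\le t\le1.$$
Let $\widetilde{\mathbb E}$ denote expectation after tilting by $e^{V(h)/2}$. For $|v|\le1/2$, we then have $\log\widetilde{\mathbb E}e^{vV(h)}=v^2\Gamma(h)/(2a_*)+o\{\Gamma(h)\}$. Chernoff's bound with small $|v|$ shows that $V(h)/\Gamma(h)\to0$ in tilted probability. Hence $\log\widetilde{\mathbb E}e^{-|V(h)|/2}=o\{\Gamma(h)\}$. Since
$$\chi(h)=\mathbb Ee^{V(h)/2}\;\widetilde{\mathbb E}e^{-|V(h)|/2},$$
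we conclude that $\log\chi(h)\sim-\Gamma(h)/(8a_*)\sim-(8\pi a_*)^{-1}\log|h|$. ∎
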